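# Evaluating Influence Diagrams with Small Tables Can Take Exponentially Many Arc Reversals

Claude

*Autonomous unpublished manuscript*

Shachter's method evaluates an influence diagram by reversing arcs and removing nodes. We study the best sequence of these operations when one may also delete an arc on which a table does not depend. For all q ≥ 1 and k ≥ 38, we construct a diagram with Θ(qk) nodes that can be evaluated without ever giving a node more than 38 direct predecessors. Yet every evaluation that stays within k predecessors must reverse the arc between the same two nodes at least 2^(q−1) times. For these operations and every ε > 0, it is also PSPACE-hard to distinguish n-node diagrams for which 38 predecessors suffice from those that need more than n^(1−ε). The diagrams have binary variables, strictly positive tables and no decisions. They rely on context-specific independence, and the bounds concern these operations rather than arbitrary algorithms.

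---

Shachter (1986) showed that every oriented, regular influence diagram can be evaluated by local transformations. His algorithm chooses a chance node, reverses its arcs to other chance nodes by Bayes' theorem, and removes it. Since these steps add arcs, the choices determine how large the tables become. He proposed finding the optimal sequence of reductions as a direction for research.

When only the graph is consulted, this question is closely tied to triangulation. Shachter, Andersen and Poh (1990) showed that reversals directed toward a suitable target order match the junction tree methods. The associated treewidth problem is NP-complete (Arnborg, Corneil and Proskurowski 1987), as is finding a consensus structure for several graphs (Peña 2011). Chickering (2002) proved that a graph can be turned into any of its independence maps by quadratically many additions and covered reversals. In all of these results, a solution is one order or a short sequence of steps.

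Tables can contain independence that the graph does not show (Boutilier et al. 1996), and arc reversal can exploit it (Cheuk and Boutilier 1997). The simplest way is to delete an arc when the table at its head turns out not to depend on it. We show that allowing this operation has three consequences.

1. Shachter's algorithm can be exponentially worse than another sequence of the same operations, however it breaks ties and even if it also deletes arcs.
2. Keeping the tables small can require exponentially many reversals, even with much more room than the minimum.
3. The least attainable number of predecessors per node is PSPACE-hard to approximate within n^(1−ε).

To our knowledge, neither an exponential lower bound on the number of reversals nor PSPACE-hardness of choosing them was known. The nearest analogues concern pebbling (Gilbert, Lengauer and Tarjan 1980) and narrow resolution proofs (Razborov 2016). Our source of hardness is the reconfiguration of satisfying assignments, where PSPACE-completeness and exponentially long paths are known (Hearn and Demaine 2005, Gopalan et al. 2009). The new step is to force the evaluation of a diagram to carry out such a reconfiguration.

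Section 1 illustrates the ideas. Section 2 defines evaluation plans and relates them to orderings of the nodes. Section 3 builds distributions that enforce rules on those orderings. Section 4 proves the main results, and Section 5 discusses their scope.

## 1. Motivating Examples

First, let independent nodes h and i both point to j. Reversing (i, j) adds the arc (h, i). Reversing back leaves that arc in place, although the table of i no longer depends on h. Deletion restores the original diagram. With deletion, therefore, an evaluation can make temporary moves at no lasting cost.

Next, consider a *star*, whose leaves are noisy copies of its center. If many leaves precede the center, the last of them depends on all the others. Small tables thus force the center to come early.

A sink with many densely interconnected ancestors behaves in the opposite way. Once it is conditioned on, those ancestors have no ordering with small tables. Small tables thus force the sink to come late.

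Finally, a few *selector* variables can determine which of several dependence patterns is in force. An ordering must then suit every pattern at once. This resembles the consensus problem, in which the graph for a common ordering is the union of the individual graphs (Peña 2011).

By combining these devices, we obtain a diagram in which some arcs act as interlocking switches. One switch must be thrown before the evaluation can finish.

## 2. Formal Definition of an Evaluation Plan

A *diagram* has n nodes: binary chance nodes and a value node v with no successors. Its graph is acyclic, so it is oriented and regular in Shachter's sense. We write C(i) for the direct predecessors, or parents, of i. All probabilities and utilities lie strictly between 0 and 1. Reading the utility table as Pr{X_v = 1 | X_C(v)} gives a strictly positive distribution P on n binary variables.

There are five operations. The first three are Shachter's.

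- **Barren node removal** drops a chance node with no successors.
- **Chance node removal** averages out a node i whose only successor is v. The parents of v become (C(v) ∪ C(i)) \ {i}.
- **Arc reversal** applies Bayes' theorem to an arc (i, j) between chance nodes that is the only directed path from i to j. The parents of j become (C(i) ∪ C(j)) \ {i}. The parents of i become that set together with j.
- **Arc deletion** drops (i, j) if the table of j does not depend on X_i.
- **Arc addition** inserts an arc out of a chance node without creating a cycle, and extends the table at its head trivially.

After each operation, the tables multiply to the marginal of P on the remaining nodes. A *plan* is a sequence of operations that leaves only v. Its *width* is the largest number of parents of any node at any stage. Our lower bounds allow arc addition, and our upper bounds do not use it.

A *list* is an ordering of all n nodes. Let S be the set of nodes before u in a list. We say that u *depends on* w ∈ S if the function

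x ↦ Pr{X_u = 1 | X_S = x}

is not constant in the coordinate x_w. The *width* of the list is the largest number of nodes on which one node depends. Its *minimal diagram* has an arc (w, u) exactly when u depends on w.

A list is *ordered* for a diagram if all arcs point forward. The function above is then the table of u, so u depends only on members of C(u).

A *walk* is a sequence of lists, each obtained from the preceding one by swapping two neighbors. Such walks are a standard way to study minimal diagrams (Mohammadi et al. 2018). Two chance nodes are *tied* if, in every list, the later one depends on the earlier one.

**Proposition 1. From Plans to Walks.** *Given a plan of width at most k, and an ordered list of the initial diagram with v last, there is a walk from that list to one with v first in which every list has width at most k + 1. Each tied pair is swapped exactly as often as the plan reverses the arc between them.*

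**Proof.** Associate with each intermediate diagram all lists of the following form: an ordered list of its chance nodes, then v, then the removed nodes, most recently removed first.

Any two topological orderings of an acyclic graph are connected, through topological orderings, by swaps of nodes not joined by an arc. We can therefore move among the lists associated with one diagram. We pass to the next diagram as follows.

- For a deletion or addition, a list ordered for the larger graph serves both diagrams.
- For a reversal of (i, j), contracting the arc creates no cycle. Some ordered list therefore has i immediately before j. Swap them.
- For a removal of i, the node has no chance successors. Place it immediately before v and swap the two.

In these lists, each remaining node depends on at most k nodes. A removed node i is always preceded by exactly the nodes that remained just after its removal. If it was barren, it depends only on its parents at that time. Otherwise its conditional distribution is determined by the old tables of i and v, so it depends only on v and the new parents of v. The width is thus at most k + 1.

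Tied nodes are joined by an arc as long as both remain. The walk therefore swaps them only when that arc is reversed. ∎

**Proposition 2. From Walks to Plans.** *Given a walk of L swaps that takes v from last to first, never moves v to the right, and has width at most w throughout, the minimal diagram of its first list has a plan of width at most 2w with O((w + 1)L) operations.*

**Proof.** Maintain the minimal diagram of the part of the list ending at v. Ignore swaps to the right of v.

Suppose that chance nodes i and j, in that order, are swapped to the left of v. If there is no arc (i, j), do nothing. Otherwise reverse it, which is permitted because i and j are neighbors in an ordered list. If i is swapped with v, then i has no chance successors, and one of the two removals applies.

Each case changes at most two tables and gives them at most 2w parents. Deleting their superfluous arcs restores the minimal diagram. ∎

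## 3. Distributions That Enforce Ordering Rules

Start with a set of *main nodes* that includes v. A *rule*

H ⇒ α ∨ β

has a set H of one to three main nodes, its *premises*, and main nodes α, β ∉ H, its *conclusions*. We allow α = β and then write H ⇒ α. A list *obeys* the rule if α or β precedes the last member of H. It is *obedient* if it obeys every rule.

We consider systems of rules with the following properties:

- each node is a premise of at most three rules;
- each rule shares premises with at most four others;
- v is never a conclusion or the sole premise of a rule.

We are also given disjoint *marked pairs* of main nodes other than v, and a positive integer k.

### The gadget for a rule

We use three standard facts about treewidth.

**(T1)** In any ordering of a graph of treewidth t, some vertex u is joined to at least t earlier vertices by paths whose interior vertices are later than u (Bodlaender et al. 2012).

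**(T2)** Deleting a vertex lowers the treewidth by at most one.

**(T3)** A graph with maximum degree three, O(t) vertices and treewidth at least t can be constructed in time polynomial in t. Indeed, cubic expanders can be constructed efficiently (Ajtai 1994), and expanders have linear treewidth (Grohe and Marx 2009).

Fix a graph Γ as in (T3), with treewidth at least 3k + 6 and edges e_1, …, e_m. Form a directed graph F as follows. The vertices of Γ are its roots. Add *chain nodes* t_1, …, t_m, with arcs into t_j from both ends of e_j and, if j > 1, from t_(j−1). Then subdivide every arc with a *copy node*.

Put z = t_m. Let B be the set of copy nodes, and let A contain all other nodes except z. Fix a topological ordering of F that ends at z.

The roots are independent fair coins. Every other node first computes a tentative value.

- A copy node takes the value of its parent.
- A chain node takes 0 if its copy of the preceding chain node is 0. Otherwise, or if it is t_1, it takes 1 when its two vertex copies agree and tosses a fair coin when they differ.

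The tentative value is then flipped independently with probability η. Collecting local tests into one node in this way goes back to Cooper (1990).

When η = 0, the event z = 1 forces all chain nodes and their copies to equal 1. Given that event, the roots have the ferromagnetic Ising distribution

μ(x) ∝ ∏_{ab ∈ E(Γ)} (1 + [x_a = x_b]),

where brackets denote an indicator. We need the following standard property, proved by the duplication method of Ginibre (1970).

**Proposition 3. Dependence along a Path.** *Given a set T of vertices of Γ, and a path from u ∉ T to w ∈ T that meets T only in w, the variables x_u and x_w have positive covariance under μ conditioned on x = 1 throughout T \ {w}.*

**Proof.** Take independent samples x and x′ from the conditioned distribution. Twice the covariance is E[(x_u − x′_u)(x_w − x′_w)].

Condition on the set Z where the samples differ, and on their common values elsewhere. An edge with exactly one end in Z contributes the constant 2 to the product of their weights. The distribution of x on Z is therefore proportional to the product of 1 + 3[x_a = x_b] over the edges inside Z.

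Expanding this product gives a mixture, with positive weights, over subsets of those edges. In each term, x is constant on connected components, and the components are independent fair coins. The expectation in a term is 1 if u and w lie in the same component within Z, and 0 otherwise. The given path shows that the first case has positive probability. ∎

The *gadget* for a rule H ⇒ α ∨ β uses a fresh copy of F. Its sets A and B become new nodes of the diagram, but z does not. Instead, the premises receive uniformly random values subject to having sum z modulo 2. The gadget is thus a distribution on A ∪ B ∪ H. Every proper subset of H is uniform and independent of the variables of F.

### Combining the gadgets

Color the rules with five colors so that rules of the same color have disjoint premises. Add three independent selector nodes, equal to 1 with probabilities λ_1, λ_2, λ_3. Their values specify one of eight *contexts*.

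Given the context, the other nodes split into the independent *components* listed below. Any node not in a component is an independent fair coin.

- **Contexts 1–5.** The components are the gadgets of the corresponding color.
- **Context 6.** Each main node is the center of a star. For every rule H ⇒ α ∨ β, the nodes in its set A are leaves of α, and those in its set B are leaves of β. A center is fair, and each leaf independently agrees with it with probability 3/4.
- **Context 7.** Each marked pair is a star with one leaf.
- **Context 8.** There are no components.

For parameters (η, λ_1, λ_2, λ_3) in (0, 1)^4, this defines a strictly positive distribution P. Each rule contributes Θ(k) nodes.

We must prevent accidental cancellation between contexts. For a node u and assignments x, x′ to a set S of other nodes, consider

Δ = Pr{X_u = 1, X_S = x} Pr{X_S = x′} − Pr{X_u = 1, X_S = x′} Pr{X_S = x}.

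This is a polynomial in the four parameters. Call a parameter point *generic* if each such polynomial is either identically zero or nonzero at that point. Almost every point is generic.

**Proposition 4. Dependence Survives Mixing.** *A generic point with O(n)-bit rational coordinates can be written down explicitly. At any generic point, the following holds. Let u belong to a component Q, and let S be the set of nodes before u in a list. Suppose that, for some η ∈ [0, 1], two assignments to S ∩ Q have positive probability in Q, differ only on a set Y, and give different conditional probabilities to X_u. Then, under P, node u depends on a member of Y.*

**Proof.** Each joint probability is a product of n table entries. Each entry is a polynomial whose coefficients are multiples of 1/4 with absolute sum at most 2. Hence 16^n Δ has integer coefficients with absolute sum at most 2·256^n. Its degree in each λ_i is at most two.

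The substitution

(λ_1, λ_2, λ_3, η) = (ξ, ξ³, ξ⁹, ξ²⁷)

sends distinct monomials to distinct powers of ξ. At ξ = 2^(−8n−1), the lowest nonzero term exceeds the sum of all the others in absolute value. This point is therefore generic.

For the second claim, use the given η and set each λ_i to 0 or 1 so as to select the context of Q. Extend both assignments by the same positive-probability assignment to S \ Q. Since Q is now independent of the other nodes, Δ ≠ 0 at this point. Hence Δ ≠ 0 at every generic point. The conditional probability of X_u thus differs at two assignments that agree outside Y. ∎

From now on we use the explicit generic point. By context 7 and Proposition 4, every marked pair is tied.

**Theorem 1. Narrow Lists Are Obedient.** *Given a list of width at most k + 1 for P, every rule is obeyed.*

**Proof.** Suppose that H ⇒ α ∨ β is violated. Let R be the prefix ending at the last member of H. It contains neither α nor β.

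In a star, the posterior odds of the center increase strictly with each observed leaf. By Proposition 4, a leaf that precedes its center depends on all earlier leaves of that star. Thus R contains at most k + 2 nodes from the gadget's set A, and at most k + 2 from its set B.

The *class* of a vertex of Γ consists of the corresponding root of this gadget and its copies. Delete from Γ the vertices whose classes meet R. At most 2k + 4 are deleted, so by (T2) the remaining graph Γ′ has treewidth at least k + 2.

Order the vertices of Γ′ by the first appearance of their classes in the list. By (T1), some vertex u is joined to at least k + 2 earlier vertices by paths in Γ′ through later vertices. Fix one such earlier vertex w.

Let û be the first node in the class of u, and let S be the set of nodes before û. Then H ⊆ R ⊆ S. Let T be the set of vertices of Γ whose classes meet S. The path from u to w meets T only in w.

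Consider two assignments to the gadget's nodes in S. The first gives the premises values of odd sum and gives every other node the value 1. The second differs only in giving 0 to the members of the class of w.

At η = 0, both assignments have positive probability. Both specify z = 1 and x = 1 on T \ {w}, and they specify different values of x_w. Since û equals the root u, Proposition 3 shows that they give û different conditional probabilities.

By Proposition 4, û depends on a member of the class of w. The classes are disjoint, so û depends on at least k + 2 nodes. This is a contradiction. ∎

For the converse, define the *block* of a main node to be that node followed by its leaves from context 6. Within the block, each set A or B is listed in the fixed topological ordering. The block of v is v alone. The *expansion* of a list of main nodes consists of the selectors followed by the blocks in that order.

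**Theorem 2. Obedient Walks Can Be Kept Narrow.** *Given a walk of obedient lists of the main nodes that takes v from last to first and never moves it right, there is a walk on all nodes, of width at most 19, that does the same. It starts at the expansion of the first list. It uses bb′ swaps for each exchange of main nodes with block sizes b and b′, and three more at the end. The minimal diagram of its first list is computable in polynomial time.*

**Proof.** To exchange neighboring blocks, move the nodes of the later block leftward across the earlier block, one at a time. This preserves the internal order of each block. We claim that every prefix S of every resulting list satisfies the following conditions for each gadget.

(i) S ∩ A and S ∩ B are initial segments of A and B.

(ii) If H ⊆ S, then A ⊆ S or B ⊆ S.

Condition (i) is immediate. For (ii), we find a conclusion whose whole block lies in S. Let i and j be the main nodes being exchanged, and let M be the set of main nodes before both.

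Suppose first that the main nodes in S are exactly M ∪ {i, j}. If H ⊆ M ∪ {i}, obedience of the list with i before j gives a conclusion in M. If H ⊆ M ∪ {j}, the other list does. Otherwise i and j are both premises and hence not conclusions, so again a conclusion lies in M. All blocks of M lie in S.

In every other case, the main nodes in S form a prefix of one of the two obedient lists, and only the last of them can have an incomplete block. A conclusion that precedes a premise is not that last node. This proves (ii).

We now bound the width. The selectors come first and are independent. Any other node u can depend only on the selectors and on nodes that affect its conditional distribution in one of its components.

Consider a gadget containing u, and let S be the prefix ending at u. If u ∈ H and H is not contained in S, then u is conditionally fair in this gadget. Otherwise, call a node of F *known* if it lies in S, and call z known if H ⊆ S. Put ū = z if u is a premise, and ū = u otherwise. It suffices to examine the distribution of ū given the other known nodes.

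Let J be the initial segment of the topological ordering of F that ends at the last known node. Call the members of J that are not known *hidden*. The distribution on J is the product of its tables. By (i) and (ii), the hidden nodes lie entirely in A or entirely in B.

Join two nodes of J if they occur together in a table of F. This graph has maximum degree four. No two nodes of A are adjacent, and two nodes of B are adjacent only if they have the same child. Each connected component of hidden nodes is therefore a single node of A, or at most three copies with a common child. In either case, it has at most four neighbors outside itself.

When we form the conditional distribution of ū, the hidden components not adjacent to ū cancel. Hence only known neighbors of ū, or of adjacent hidden components, can affect it. Apart from ū, there are at most 4·3 = 12 of these. For ū = z there are at most three: each parent of z, or that parent's parent if it is hidden.

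Replacing z by the premises adds at most two nodes. One gadget thus contributes at most 14 dependencies to a node of A ∪ B, and at most 5 to a premise. The totals are as follows.

- A node of A ∪ B depends on at most 14 nodes through its gadget, one center and three selectors, for a total of 18.
- A main node precedes its leaves in context 6. It depends on at most 15 nodes through three gadgets, one marked partner and three selectors, for a total of 19.

Finally, when v immediately follows the selectors, it is fair in every context, because it is never a sole premise. It is therefore independent of the selectors, and three more swaps bring it to the front without increasing the width.

Each table described above is obtained by summing over boundedly many hidden nodes. This gives the claim about computation. ∎

## 4. The Cost of Evaluation

A *puzzle* consists of a formula in conjunctive normal form on variables y_1, …, y_r, a satisfying assignment, and a *goal literal* g that is false under that assignment. Each clause has at most three literals, on distinct variables. Each literal occurs in at most two clauses. A *solution* flips one variable at a time, keeps the formula satisfied, and ends with g true.

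**Theorem 3. Evaluation Solves Puzzles.** *Given a puzzle with r variables and an integer k ≥ 38, one can construct, in time polynomial in r and k, a diagram with n = Θ(rk) nodes and a marked pair for each variable, with the following properties.*

*(a) A solution with L flips yields a plan of width at most 38 with O(Ln²) operations.*

*(b) A plan of width at most k yields a solution. Each variable is flipped exactly as often as the plan reverses the arc between its marked pair.*

**Proof.** The main nodes are v, nodes c_1, …, c_r, and a node ⟨ℓ⟩ for each literal ℓ. The marked pairs are {⟨y_i⟩, ⟨¬y_i⟩}. The rules are:

1. {c_(i+1)} ⇒ c_i, for i < r;
2. {c_i} ⇒ ⟨y_i⟩ ∨ ⟨¬y_i⟩, for each i;
3. {⟨ℓ⟩ : ℓ ∈ K} ⇒ c_r, for each clause K;
4. {v, ⟨g⟩} ⇒ c_r.

There are Θ(r) rules, and they meet the conditions of Section 3.

A *standard list* for a satisfying assignment has the nodes of its false literals, then c_1, …, c_r, then the nodes of its true literals, and then v. Such a list is obedient. Our diagram is the minimal diagram of the expansion of a standard list for the initial assignment.

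For (a), consider a flip that makes the literal ℓ false. Move ⟨ℓ⟩ left until it is just before c_1. Then move ⟨¬ℓ⟩ right until it is just after c_r. The result is a standard list for the new assignment.

Rules 1 and 4 hold throughout these moves. Rule 2 holds because one node of each marked pair always precedes c_1. Both assignments satisfy the formula, so every clause has a true literal on a variable other than the one flipped. The node of that literal stays after c_r, which gives rule 3.

Once g is true, move v to the front. Rule 4 still holds because ⟨g⟩ follows c_r. Each flip expands to O(n²) swaps, as does this last move. Theorem 2 and Proposition 2 now give the plan.

For (b), Proposition 1 gives a walk of width at most k + 1. By Theorem 1, all its lists are obedient. Read an assignment from each list by declaring ℓ true when ⟨ℓ⟩ follows ⟨¬ℓ⟩.

By rules 1 and 2, the node of every false literal precedes c_r. By rule 3, every clause has a literal whose node follows c_r, and that literal must be true. Thus every assignment along the walk satisfies the formula. The first is the given assignment. In the last list v comes first, so rule 4 puts ⟨g⟩ after c_r, and g is true.

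The assignment changes exactly when a marked pair is swapped, and then only in the corresponding variable. Marked pairs are tied, so Proposition 1 gives the count. ∎

**Theorem 4. Width versus Reversals.** *Given q ≥ 1 and k ≥ 38, there is a diagram with n = Θ(qk) nodes that has a plan of width at most 38 with O(2^q n²) operations. Every plan of width at most k for this diagram reverses the arc between one fixed pair of nodes at least 2^(q−1) times.*

**Proof.** We use a counter in the style of the Chinese rings. It has q *dials*. Dial j has variables y_(j,1), …, y_(j,4) and clauses

¬y_(j,t+1) ∨ y_(j,t), for t = 1, 2, 3.

Its true variables thus form an initial segment, whose length is its *position* p_j ∈ {0, …, 4}. For j ≥ 2, add the following clauses.

| Requirement | Clause |
|---|---|
| p_j = 0 implies p_(j−1) = 0 | y_(j,1) ∨ ¬y_(j−1,1) |
| p_j = 2 implies p_(j−1) = 4 | ¬y_(j,2) ∨ y_(j,3) ∨ y_(j−1,4) |
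| p_j = 4 implies p_(j−1) = 0 | ¬y_(j,4) ∨ ¬y_(j−1,1) |

Each literal occurs at most twice. All positions start at 0, and the goal is y_(q,4).

Dial 1 can be moved from 0 to 4 in four flips. To do the same with dial j, first move it to 1 and recursively move dial j − 1 to 4. Then move dial j through 2 to 3, undo the recursive sequence, and move dial j to 4. This gives a solution with 4(2^q − 1) flips.

Conversely, each flip changes one position by one. Whenever dial j passes from one end to the other, it visits position 2. During that passage, dial j − 1 must be at 0, then at 4, and then at 0, so it makes two passages. Dial 1 therefore makes at least 2^(q−1) passages, each of which flips y_(1,1). Apply Theorem 3. ∎

For fixed k, the lower bound is 2^Ω(n). Taking k of order log² q shows that plans with polynomial-size tables can require 2^Ω(n/log² n) reversals, even on diagrams for which bounded tables suffice.

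These exponents are optimal up to logarithmic factors. Suppose that two diagrams in a plan share an associated list, as defined in the proof of Proposition 1. They then contain the same minimal diagram, so deletions followed by additions turn one into the other without increasing the plan's width. Hence any attainable width is attainable with fewer than n! reversals.

The case q = 2 already shows how much can be lost by removing one node at a time.

**Corollary 1. Tie Breaking Is Not Enough.** *There are arbitrarily large n-node diagrams that have a plan of width at most 38 with O(n²) operations, while every plan that reverses no pair twice builds a table with 2^Ω(n) entries. This applies to Shachter's algorithm under every tie-breaking rule, with or without arc deletions.*

**Proof.** Take q = 2 in Theorem 4. Shachter's algorithm reverses only arcs leaving the node that it is about to remove. It therefore reverses each pair at most once. ∎

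The corollary also covers every method that reverses arcs only toward a fixed target order.

**Theorem 5. Complexity of the Optimal Plan.** *Given a fixed k ≥ 38, it is PSPACE-complete to decide whether a diagram with rational tables, as defined in Section 2, has a plan of width at most k. Given a fixed ε > 0, it is PSPACE-hard to distinguish diagrams with a plan of width at most 38 from those with no plan of width at most n^(1−ε).*

**Proof.** For membership, guess the operations one at a time. Each intermediate diagram has O(2^k n) entries. Every entry is a ratio of two marginal probabilities of P. Each of those marginals is an integer divided by the product of all denominators in the input, so the entries have polynomial length. The problem is therefore in nondeterministic polynomial space, which equals PSPACE by Savitch's theorem.

For hardness, we use the following result of Hearn and Demaine (2005). An AND/OR constraint graph is a cubic graph with oriented edges. An OR vertex requires at least one incoming edge. An AND vertex requires either its designated edge or both of its other edges to be incoming. Given a legal orientation, it is PSPACE-complete to decide whether a specified edge can be turned by a sequence of single-edge turns through legal orientations.

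Use one variable per edge. At a vertex, let a, b, c be the literals saying that its three edges are incoming. An OR vertex gives the clause a ∨ b ∨ c. An AND vertex with designated edge c gives the clauses c ∨ a and c ∨ b. After any tautologies are dropped, this is a puzzle, since each literal belongs to one vertex and occurs at most twice there.

By Theorem 3, a solvable puzzle gives a plan of width at most 38, and an unsolvable one gives no plan of width at most k. This proves the first statement.

For the second, choose an integer constant C ≥ 38 with n ≤ Crk, and put k = (Cr)^⌈1/ε⌉. The reduction remains polynomial. Moreover, n ≤ k^(1+ε), and hence n^(1−ε) ≤ k. ∎

## 5. Conclusions

Once superfluous arcs may be deleted, an optimal evaluation need not be described by an order of node removals. It may have to apply Bayes' theorem back and forth to one pair of variables exponentially often, and deciding whether a narrow evaluation exists is PSPACE-complete.

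Special tables are necessary for this behavior. Suppose that a diagram has no barren nodes, and that P has only the independences implied by its graph. Let t be the treewidth of its moral graph. In a list with v first, the moralization criterion (Lauritzen et al. 1990) and (T1) give width at least t. By Proposition 1, every plan then has width at least t − 1. Reductions guided by an optimal triangulation attain width t (Shachter, Andersen and Poh 1990), so there is almost nothing to gain.

Our bounds apply to the operations of Section 2. They do not limit methods that introduce new variables or treat contexts separately. Indeed, the construction shows that each of our diagrams has expected utility 1/2. The difficulty lies in reaching that number by local transformations.

Several questions remain. We have not optimized the constant 38. We do not know whether the gap in Theorem 5 can be made linear in n, or whether some diagrams with bounded-width plans need 2^Ω(n) reversals even when linear width is allowed. It would also be useful to know how much of the trade-off survives when arcs carrying only weak dependence may be deleted.
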